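\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ndim}{\mathsf{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{On the Number of Labels in Multiclass Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the size of a multiclass sample compression scheme must grow with the number $k$ of labels.
\citet{pab26b} recently constructed classes of Natarajan dimension one that require size $\Omega(\sqrt{\log k})$, while the known upper bounds are at least logarithmic in $k$.
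We close this gap: every class of Natarajan dimension one, over an arbitrary domain, has a compression scheme of size $O(\sqrt{\log k})$.
The proof has two parts.
First, every class of Natarajan dimension $d$ with at most $K$ hypotheses and labels compresses to size $O(\sqrt{d\log K})$.
Second, when $d=1$, two retained examples reduce any finite class to a subclass of size $k^{O(1)}$.
For general $d$, we obtain size $O(d\sqrt{\log k}+d\log\log M)$ on domains of size $M$.
We conclude by showing that this last scheme can be computed from a witness of Natarajan dimension alone.
\end{abstract}

\section{Introduction}

A basic question in learning theory is how much of a labeled sample has to be remembered in order to recover all of its labels.
\emph{Sample compression schemes} \citep{lw86} formalize this question: an encoder retains a few examples and a few bits, from which a decoder builds a hypothesis consistent with the whole sample.
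In binary classification, the required size is bounded by a function of the VC dimension \citep{my16}.

Multiclass classification behaves differently.
With infinitely many labels, there are learnable classes of Natarajan dimension one that have no scheme of bounded size \citep{pab24}.
With $k$ labels, a scheme of bounded size always exists when the Natarajan dimension is finite, so its size has to grow with $k$.
\citet{pab26b} quantified this growth.
As an application of an optimal refutation of the Alon--Saks--Seymour conjecture, he exhibited classes of Natarajan dimension one that need size $\Omega(\sqrt{\log k})$, against an upper bound of $k^{O(d)}$ for Natarajan dimension $d$.
Progress in the binary case has since made the upper bound polylogarithmic in $k$ \citep{cai26,ahr25}.
However, these upper bounds all go through the \emph{graph} dimension, which can be of order $\log k$ already for $d=1$.
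This route cannot go below $\log k$, even if binary classes turn out to have schemes of linear size.

In this work, we show that the lower bound is tight: every class of Natarajan dimension one has a scheme of size $O(\sqrt{\log k})$, whatever the domain and the sample size (Theorem~\ref{thm:main}).
For general $d$, we give a scheme of size $O(d\sqrt{\log k}+d\log\log M)$ on domains of size $M\geq4$ (Theorem~\ref{thm:general}).
This is $O(d\sqrt{\log k})$ for all $M\leq 2^{2^{\sqrt{\log k}}}$.
We do not know how to remove the dependence on $M$ when $d\geq2$.

One step of our proof resembles a construction from the study of \emph{computable} multiclass learning by \citet{glu25}.
They view a bound on the Natarajan dimension as a collection of forbidden local patterns, and enlarge the class with functions that avoid these patterns.
We make such an enlargement at each step of a recursion, where a whole block of hypotheses is replaced by one new function.
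This yields a structure theorem that may be of independent interest: a finite class of Natarajan dimension one can be ordered so that the label of each instance changes only $2^{O(k^2)}$ times, however large the class is.
The Natarajan \emph{distinguisher}, which they also study, turns the problem into binary comparisons without increasing the dimension, and their enlargement and truncation at the largest sample point make our general scheme computable.

\subsection{Related Work}

\paragraph{Multiclass Sample Compression.}
The scheme of \citet{my16} extends to multiclass problems with size exponential in the graph dimension \citep{dmy16}.
The graph dimension is $O(d\log k)$ \citep{bchl95}, and the factor $\log k$ is needed \citep{dsbs15}.
\citet{cai26} gave binary schemes of size $O(d^2\log^2d)$, which the reductions of \citet{ahr25} turn into multiclass schemes of size $\widetilde O(d^2\log^3k)$.
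For $d\geq2$ and very large domains, this remains better than Theorem~\ref{thm:general}.
The lower bounds of \citet{pab24,pab26b} build on the partial concept classes of \citet{ahhm21}.
If the size may depend on the sample size $m$ rather than on $k$, the worst case is of order $\log m$ times the DS dimension \citep{pab26a}.

\paragraph{Finite Classes.}
A class of $K$ hypotheses compresses to size $\log K$ by halving \citep{fw95}.
For binary classes, \citet{mswy15} obtained size $O(d2^d\log\log K)$ by repeatedly shrinking the class.
Theorem~\ref{thm:general} follows the same plan, but shrinks the class with the spanning trees of \citet{welzl88} and \citet{cw89}, and is linear in $d$.

\paragraph{Classes of Dimension One.}
Binary classes of VC dimension one have a tree structure \citep{bd15}, and Proposition~\ref{prop:path} is a multiclass counterpart of this fact.
One step of its proof adapts the argument of \citet{bbf15} for assembling spaces into a tree from their mutual projections.
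The enlargement of a class by pattern-avoiding functions originates, for binary labels, with \citet{dkrs23}.

\section{Problem Set-up}

\paragraph{Notation.}
Logarithms are in base $2$.
The domain $\X$ is an arbitrary set, the label space $\Y$ has size $k\geq2$, and $d\geq1$ is an integer.
A \emph{sample} is a finite sequence of examples $(x,y)\in\X\times\Y$.
It is \emph{realizable} by $\H\subseteq\Y^\X$ if some $h\in\H$ is consistent with all of its examples.
Asymptotic notation hides only absolute constants.

\paragraph{Sample compression.}
We allow side information and count it in the size.

\begin{definition}[Sample compression scheme]
A \emph{compression scheme} for $\H$ consists of an encoder and a decoder.
The encoder maps each realizable sample $S$ to a \emph{code}, made of a sequence of examples of $S$ and a string of bits.
The decoder maps this code to a function $\X\to\Y$ consistent with $S$.
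The \emph{size} of the scheme is the largest number of examples plus bits in a code.
\end{definition}

Our codes consist of several blocks of examples.
Writing the length of each block in unary costs a constant factor, and we leave this implicit.
If the retained examples are required to form an unordered set, a scheme of size $t$ can record their order and repetitions with $O(t\log t)$ further bits.

\paragraph{The Natarajan dimension.}
We recall the dimension in terms of which all our bounds are stated.

\begin{definition}[Natarajan dimension \citep{nat89}]
Distinct instances $x_1,\dots,x_n$ are \emph{N-shattered} by $\H$ if there are labels $a_i\neq b_i$ such that the restriction of $\H$ to $x_1,\dots,x_n$ contains the box $\prod_{i}\{a_i,b_i\}$.
The \emph{Natarajan dimension} $\Ndim(\H)$ is the largest such $n$.
\end{definition}

Following \citet{glu25}, a \emph{$d$-witness} for $\H$ is a function that, given $d+1$ distinct instances and a box on them, returns a labeling in the box that no $h\in\H$ realizes.
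The \emph{Natarajan distinguisher} \citep{bchl95} is the family of maps $\psi_{a,b}$ that send $a$ to $1$, $b$ to $0$, and all other labels to the undefined value $*$.

\paragraph{Known results.}
The first fact is the multiclass Sauer lemma.

\begin{fact}[\citealp{hl95}]
\label{fact:sauer}
If $\Ndim(\H)\leq d$, then $\H$ has at most $\sum_{i\leq d}\binom mi\binom k2^i$ restrictions to a set of $m$ instances.
In particular, for each integer $j\geq1$, it has at most $(2jk^2)^d$ restrictions to a set of at most $dj$ instances.
\end{fact}

The second is the guarantee of the one-inclusion predictor.
A class of functions with values in $\{0,1,*\}$ shatters a set if it realizes every pattern of zeros and ones on it, and its VC dimension is defined accordingly.

\begin{fact}[\citealp{hlw94,ahhm21}]
\label{fact:oig}
For every $\{0,1,*\}$-valued class of VC dimension at most $d$, there is a deterministic learner with the following property.
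For any distribution on finitely many $\{0,1\}$-labeled examples that are all consistent with one member of the class, the expected risk after $n$ independent examples is at most $d/(n+1)$.
\end{fact}

The third is the lower bound that we match.

\begin{theorem}[Theorem 5 in \citealp{pab26b}]
\label{thm:lower}
There is a family of classes of Natarajan dimension one, with an unbounded number $k$ of labels, for which every compression scheme has size $\Omega(\sqrt{\log k})$.
\end{theorem}

\section{Compressing Finite Classes with the Natarajan Distinguisher}
\label{sec:finite}

In this section, we improve the halving bound for finite classes.

\begin{theorem}
\label{thm:finite}
Let $V\subseteq\Y^\X$ be finite with $\Ndim(V)\leq d$, and let $K\geq\max\{|V|,k\}$.
Then $V$ has a compression scheme of size $O(\sqrt{d\log K})$.
\end{theorem}

Large samples and small samples are easy for different reasons.
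In Section~\ref{sec:large}, we show that a large sample has so many subsets that the choice of a subset can name any hypothesis.
In Section~\ref{sec:small}, we handle small samples by boosting and prove the theorem.

\subsection{Large Samples}
\label{sec:large}

\begin{lemma}
\label{lem:large}
Let $K\geq2$, $|V|\leq K$ and $|\X|\leq K^K$.
Let $s\geq1$ and $q\geq\max\{12,\,6(\log K)/s\}$ be integers.
There is a map $\chi$ from the $q$-element subsets of $\X$ to $V$ that takes every value in $V$ on the subsets of each set of $q2^s$ instances.
\end{lemma}

\begin{proof}
Let $m=q2^s$.
We have $sq/2\geq3\log K$, and also $sq/2\geq1+s+\log q$ since $q\geq12$.
Hence $\binom mq\geq2^{sq}\geq2mK^3$.
Choose the values of $\chi$ independently and uniformly.
A given $h\in V$ is missed on a given set of $m$ instances with probability at most $\exp(-\binom mq/K)\leq\exp(-2mK^2)$.
There are at most $K^{Km+1}<\exp(2mK^2)$ choices of $h$ and of the set, so a union bound concludes the proof.
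\end{proof}

\subsection{Small Samples}
\label{sec:small}

We boost over pairs made of an example and a wrong label, as in AdaBoost.M2 \citep{fs97}.
Naming the wrong labels used in each round would take too many bits.
We avoid this cost by observing that the decoder knows their conditional distribution and can average over it.

\begin{lemma}
\label{lem:small}
Let $\Ndim(V)\leq d$, and let $s,q\geq1$ be integers.
Suppose the decoder knows lists $L(x)\subseteq\Y$ with $|L(x)|\leq2^s$ for all $x\in\X$.
Let $S$ be a $V$-realizable sample with at most $q2^s$ distinct examples $(x,y)$, each with $y\in L(x)$.
Then $S$ can be compressed to $48ds+q$ examples.
\end{lemma}

\begin{proof}
\underline{Comparisons.}
A \emph{comparison} is a pair $(x,\{a,b\})$ with $a\neq b$.
A hypothesis $h$ answers it with $h(x)$ if $h(x)\in\{a,b\}$, and with $*$ otherwise.
Up to the names of the two answers, this is $\psi_{a,b}(h(x))$.
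Two distinct comparisons at the same instance cannot be shattered, because they share at most one label.
A shattered set of comparisons thus gives an N-shattered set of the same size, and the VC dimension is at most $d$.
By Fact~\ref{fact:oig}, some learner $\A$ has expected risk at most $1/4$ after $4d$ answered comparisons.

\underline{The decoder.}
The decoder keeps a weight $\omega_t(x,a,b)$ for each $x\in\X$ and distinct $a,b\in L(x)$, starting from $\omega_0=1$.
It runs $T=12s$ rounds, and in round $t$ it reads $4d$ examples $(x_i,y_i)$.
Consider the following experiment.
Independently for each $i$, draw $b_i\in L(x_i)\setminus\{y_i\}$ with probability proportional to $\omega_{t-1}(x_i,y_i,b_i)$, and run $\A$ on the comparisons $(x_i,\{y_i,b_i\})$ with answers $y_i$.
Let $p_t(x,a,b)$ be the probability that the resulting predictor answers $(x,\{a,b\})$ with $b$.
This number is determined by the examples read so far.
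The decoder sets
\[
\omega_t(x,a,b)=\omega_{t-1}(x,a,b)\,\bigl(1+p_t(x,a,b)\bigr).
\]
At the end, it labels $x$ with the $a\in L(x)$ that satisfies $\sum_tp_t(x,a,b)<T/2$ for all $b\in L(x)\setminus\{a\}$, or arbitrarily if there is none.
Such an $a$ is unique, since $p_t(x,a,b)+p_t(x,b,a)=1$.
A last block of at most $q$ examples overrides these labels.

\underline{The encoder.}
Let $Q=\{(x,y,b):(x,y)\in S,\ b\in L(x)\setminus\{y\}\}$, so that $|Q|\leq q2^{2s}$.
If $Q$ is empty, the lists already give all labels of $S$ and nothing is retained.
Otherwise, let $W_t$ be the total weight of $Q$ under $\omega_t$.

Suppose that the examples of round $t$ are drawn independently from the $(x,y)$-marginal of the distribution $\omega_{t-1}/W_{t-1}$ on $Q$.
The triples $(x_i,y_i,b_i)$ in the experiment are then independent draws from this distribution.
So the average of $p_t$ under this distribution has expectation at most $1/4$.
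The encoder fixes examples for which the average is at most $1/4$, and then $W_t\leq\frac54W_{t-1}$.

Since $1+p\geq2^p$ on $[0,1]$, each triple with $\sum_tp_t\geq T/2$ has final weight at least $2^{T/2}$.
As $(5/4)^6<4$, the number of such triples in $Q$ is at most
\[
q2^{2s}\cdot(5/4)^{12s}\cdot2^{-6s}\leq q.
\]
The encoder puts their examples in the last block.
All other examples of $S$ are labeled correctly.
\end{proof}

We can now combine the two cases.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Since $\Ndim(V)\leq\log|V|$, we may assume $d\leq\log K$.
Identify two instances $x,x'$ whenever $h(x)=h(x')$ for all $h\in V$.
A scheme on the quotient gives a scheme of the same size on $\X$, so we may assume $|\X|\leq k^{|V|}\leq K^K$.
Let
\[
s=\left\lceil\sqrt{(\log K)/d}\,\right\rceil
\qquad\text{and}\qquad
q=12+\left\lceil 6(\log K)/s\right\rceil .
\]
Both $ds$ and $q$ are $O(\sqrt{d\log K})$.
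Let $S$ be consistent with $f\in V$.
One bit tells the decoder which of the following cases holds.

If $S$ has at least $q2^s$ distinct instances, the encoder retains $q$ examples whose instances are mapped to $f$ by the function $\chi$ of Lemma~\ref{lem:large}.

Otherwise, start with $U=V$.
While some example of $S$ is consistent with fewer than $2^{-s}|U|$ members of $U$, retain it and restrict $U$ to these members.
Since $f$ stays in $U$, this happens at most $(\log K)/s$ times.
The decoder can recover the final $U$.
Let $L(x)$ be the set of labels that at least $2^{-s}|U|$ members of $U$ give to $x$.
Then $|L(x)|\leq2^s$, and $y\in L(x)$ for all $(x,y)\in S$, so Lemma~\ref{lem:small} applies.
\end{proof}

\section{Optimal Compression for Natarajan Dimension One}
\label{sec:one}

In this section, we prove the main result of the paper.
By Theorem~\ref{thm:lower}, it is optimal up to a constant factor.

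\begin{theorem}
\label{thm:main}
Every class $\H\subseteq\Y^\X$ with $\Ndim(\H)\leq1$ has a compression scheme of size $O(\sqrt{\log k})$.
\end{theorem}

In view of Theorem~\ref{thm:finite}, the task is to reach a subclass of size $k^{O(1)}$.
In Section~\ref{sec:trees}, we show that one example shrinks a class to a size governed by a spanning tree.
The classical construction of such trees gives bounds that grow with the size of the class.
In Section~\ref{sec:structure}, we remove this dependence when $d=1$, and in Section~\ref{sec:scheme} we assemble the scheme.

\subsection{Shrinking a Class with One Example}
\label{sec:trees}

Consider a graph whose vertices carry functions $\X\to\Y$.
An instance $x$ \emph{cuts} an edge if the functions at its two endpoints differ at $x$.

\begin{lemma}
\label{lem:boundary}
Let a tree with vertex set $V\subseteq\Y^\X$ and root $h_0$ be such that every instance cuts at most $R$ edges.
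Then there are subclasses $V(x,y)\subseteq V$ of size at most $R$ such that every $V$-realizable sample $S$ is either consistent with $h_0$, or realizable by $V(x,y)$ for some $(x,y)\in S$.
\end{lemma}

\begin{proof}
Let $V(x,y)$ consist of the endpoints $h$ with $h(x)=y$ of the edges cut by $x$.
Suppose that $h_0$ is not consistent with $S$.
The path from a consistent hypothesis to $h_0$ has an edge $hh'$ with $h$ consistent and $h'$ inconsistent.
Any $(x,y)\in S$ with $h'(x)\neq y$ satisfies $h\in V(x,y)$.
\end{proof}

The next lemma is the construction of \citet{welzl88} and \citet{cw89}.
We include the proof because we need the dependence on $k$ and $d$.

\begin{lemma}
\label{lem:welzl}
Let $|V|=K\geq2$ and $\Ndim(V)\leq d$, and let $\lambda=1+(\log K)/d$.
There is a tree on $V$ in which every instance cuts at most
$k^{12d}\lambda+24k^2\lambda^2K^{1-1/d}$
edges.
\end{lemma}

\begin{proof}
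As before, identify instances that no member of $V$ tells apart.

\underline{The number of instances.}
We use the argument of \citet{assouad83}.
Suppose the sets $\{h\in V:h(x)=y\}$ shatter $2^n$ hypotheses, where $n\geq1$, and index these hypotheses by $\{0,1\}^n$.
For each $i$, some example is consistent with exactly those whose $i$-th bit is $1$.
So they have $2^n$ distinct restrictions to at most $n$ instances.
With $j=\lceil n/d\rceil$, Fact~\ref{fact:sauer} gives
\[
j-1\leq n/d\leq\log(2jk^2)\leq2+j/2+2\log k .
\]
Hence $j\leq10\log k$ and $2^n\leq k^{10d}$, so these sets have VC dimension less than $2k^{10d}$.
By Sauer's lemma, there are at most $(K+1)^{2k^{10d}}$ of them.
An instance is determined by $k$ such sets, so $\log|\X|\leq2k^{10d+1}d\lambda\leq k^{12d}\lambda$.

\underline{Finding a close pair.}
Fix a distribution on $\X$ and a set of $n\geq2$ members of $V$.
Let $\epsilon$ be the least probability of disagreement between two of them.
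We claim that $\epsilon\leq\epsilon_n:=8k^2\lambda n^{-1/d}$.
Let $\xi=n^{1/d}/(2k^2)$, so that $\epsilon_n=4\lambda/\xi$.
The claim is trivial if $\xi\leq1$.
Otherwise $j=\lceil\xi\rceil-1$ is a positive integer with $\xi/2\leq j<\xi$.
By Fact~\ref{fact:sauer}, on any $dj$ instances some two of the $n$ members agree.
Drawing these instances at random gives $1\leq n^2e^{-\epsilon dj}$, so $\epsilon\leq2\ln n/(dj)\leq4\lambda/\xi$.

\underline{Building the tree.}
Give every instance weight $1$.
While $n\geq2$ hypotheses remain, join the closest pair under the normalized weights, double the weight of each instance that cuts this edge, and discard one endpoint.
The edges form a tree on $V$.
Each step multiplies the total weight by at most $1+\epsilon_n$.
So if an instance cuts $R$ edges, then $2^R\leq|\X|\exp(\sum_{n=2}^K\epsilon_n)$.
The sum $\sum_{n=2}^Kn^{-1/d}$ is at most $\ln K$ for $d=1$ and at most $2K^{1-1/d}$ for $d\geq2$, and thus at most $2\lambda K^{1-1/d}$ in both cases.
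The bound follows, since $16\log e<24$.
\end{proof}

\subsection{A Structure Theorem for Natarajan Dimension One}
\label{sec:structure}

We now show that, for $d=1$, the number of cut edges can be bounded in terms of $k$ alone.

\begin{proposition}
\label{prop:path}
Let $\X$ be finite and $\Ndim(\H)\leq1$.
There is a path with vertex set $\H$ in which every instance cuts at most $2^{2k^2+1}$ edges.
\end{proposition}

The induction needs partial functions, as well as vertices outside the class.
Let $V$ be a finite family of functions $\X\to\Y\cup\{*\}$, with repetitions allowed.
A \emph{square} in $V$ is a pair of distinct instances on which $V$ realizes a box $\{a,a'\}\times\{b,b'\}\subseteq\Y^2$, where $a\neq a'$ and $b\neq b'$.
A total class has no square exactly when its Natarajan dimension is at most one.
Replacing values by $*$ never creates a square.
Neither does adding a function whose values on any two instances where it is defined are already realized by a member of $V$.

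A \emph{skeleton} for $V$ is a finite connected graph whose vertices carry total functions $\X\to\Y$, such that each member of $V$ is extended by the function at some vertex.
For $z\in\X$, let $L(z)\subseteq\Y$ be the set of labels that members of $V$ give to $z$, and let
\[
\ell(z)=|L(z)|,\qquad w(z)=\ell(z)+(\text{number of members of $V$ undefined at }z).
\]
Define $F(\ell,w)=2^{\ell^2}w^\ell$ for $\ell\geq2$, and $F(\ell,w)=0$ for $\ell\leq1$.
This function is nondecreasing in both arguments, and for $w\geq\ell\geq2$ it satisfies
\begin{equation}
\label{eq:F}
F(\ell,w)\geq F(\ell,w-1)+\binom\ell2F(\ell-1,2w)+w .
\end{equation}
Indeed, $F(\ell,w)-F(\ell,w-1)\geq2^{\ell^2}w^{\ell-1}$.
Each of the last two terms is at most half of this quantity, because $\binom\ell2\leq2^{\ell-1}$.

\begin{lemma}
\label{lem:skeleton}
If $V$ has no square, then it has a skeleton in which each instance $z$ cuts at most $F(\ell(z),w(z))$ edges.
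\end{lemma}

\begin{proof}
We use induction on the number of members of $V$, and then on the number of defined values.
Call $z$ \emph{active} if $\ell(z)\geq2$.
If no instance is active, a single vertex is a skeleton.

\underline{Removing rare labels.}
Suppose that some label in $L(z)$, for an active $z$, is given to $z$ by at most two members.
Replace these values by $*$ and take a skeleton for the new family.
Then restore the values by adding at most two leaves, each differing from its neighbour only at $z$.
No other instance is affected, and $z$ cuts at most $F(\ell(z)-1,w(z)+1)+2\leq F(\ell(z),w(z))$ edges by~\eqref{eq:F}.
So we may assume that each label of each active instance is given by at least three members.

\underline{Splitting the family.}
Choose an active instance $x$ with $w(x)$ as small as possible.
Its labels split the members defined at $x$ into \emph{blocks} $V_1,\dots,V_r$, where $r=\ell(x)\geq2$ and $|V_i|\geq3$.
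The other $w(x)-r$ members are called \emph{loose}.
Let $L_i(z)$ be the set of labels that members of $V_i$ give to $z$.
Since there is no square,
\begin{equation}
\label{eq:disjoint}
|L_i(z)\cap L_j(z)|\leq1\qquad\text{for all $z$ and all $i\neq j$.}
\end{equation}

For each block $V_j$, fix a member $h\in V_j$ and define the \emph{centre} $c_j$ as follows.
If $h(z)\in\Y$ and another member of $V_j$ agrees with $h$ at $z$, let $c_j(z)=h(z)$.
Failing that, if all members of $V_j$ other than $h$ give $z$ the same label, let $c_j(z)$ be this label.
In all other cases, let $c_j(z)=*$.
The centre has two properties.
\begin{enumerate}
\item[(C1)] On any two instances where $c_j$ is defined, it agrees with some member of $V_j$.
If both values come from the first rule, take $h$.
If both come from the second, take any other member.
In the mixed case, take the other member mentioned in the first rule.
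\item[(C2)] If $|L_j(z)|\leq1$ and at most one member of $V_j$ is undefined at $z$, then $c_j(z)$ is the unique label in $L_j(z)$.
This follows from $|V_j|\geq3$.
\end{enumerate}

For a partial function $p$, let $p^i$ be obtained by replacing each value $p(z)\notin L_i(z)$ by $*$.
Let $W_i$ consist of $V_i$, of $c_j^i$ for each $j\neq i$, and of $p^i$ for each loose $p$.
By (C1), $W_i$ has no square.
It has fewer members than $V$, and its set of labels at $z$ is $L_i(z)$.
Let $G_i$ be the skeleton for $W_i$ given by induction.

An inactive instance $z$ cuts no edge of any $G_i$.
We give it the same label at all vertices of all $G_i$, namely the one in $L(z)$ if there is one.
It will cut none of the edges added below.

\underline{Confined instances.}
An active instance $z$ is \emph{confined to $i$} if $L_i(z)=L(z)$ and every member of every other block is defined at $z$.
Let $Z_i$ be the set of these instances.
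By~\eqref{eq:disjoint}, the sets $Z_i$ are disjoint, and for $z\in Z_i$ and $j\neq i$, all members of $V_j$ give $z$ the same label, which we call $v_j(z)$.
Such a $z$ cuts no edge of $G_j$, so it has label $v_j(z)$ at \emph{every} vertex of $G_j$.

For $z\in Z_i$, (C2) shows that $\ell(z)$ and $w(z)$ are the same in $W_i$ as in $V$.
So $z$ may use its whole allowance in $G_i$, and we have to join the graphs $G_i$ by edges that no confined instance cuts.
For a member $p$ of $V$, let
\[
B(p,i)=\bigl\{j\neq i:\ p(z)\notin\{*,v_i(z)\}\text{ for some }z\in Z_j\bigr\}.
\]
We claim that
\begin{align}
j\in B(p,i)&\ \Longrightarrow\ i\notin B(p,j),\label{eq:asym}\\
j\in B(p,i)&\ \Longrightarrow\ B(p,j)\subseteq B(p,i)\setminus\{j\}.\label{eq:nested}
\end{align}
If~\eqref{eq:asym} fails, there are $z\in Z_i$ and $z'\in Z_j$ such that $p(z)=a'$ differs from $a=v_j(z)$ and $p(z')=b'$ differs from $b=v_i(z')$, with $a',b'\in\Y$.
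On $(z,z')$, the block $V_i$ realizes $(a,b)$ and $(a',b)$, since it takes all labels of $L(z)$ at $z$ and is constant at $z'$.
Likewise $V_j$ realizes $(a,b')$, and $p$ realizes $(a',b')$.
This is a square.

For~\eqref{eq:nested}, let $l\in B(p,j)$.
By~\eqref{eq:asym}, $l\neq i$ and $j\notin B(p,l)$.
Pick $z\in Z_j$ with $p(z)\notin\{*,v_i(z)\}$.
Then $p(z)=v_l(z)$, so $v_i(z)\neq v_l(z)$.
Thus $j\in B(g,l)$ for any $g\in V_i$, and~\eqref{eq:asym} gives $l\notin B(g,j)$.
This says that $v_i=v_j$ on $Z_l$, and hence $l\in B(p,i)$.

\underline{Joining the blocks.}
For $i\neq j$, let $D(i,j)$ be the set of $l\notin\{i,j\}$ such that $v_i$ and $v_j$ differ somewhere on $Z_l$.
Then $D(i,j)=B(p,i)\setminus\{j\}$ for any $p\in V_j$.
If $l\in D(i,j)$, then~\eqref{eq:nested} shows that $D(l,j)$ is a proper subset of $D(i,j)$, and by symmetry so is $D(l,i)$.
By induction on $|D(i,j)|$, the pairs with $D(i,j)=\emptyset$ form a connected graph on $\{1,\dots,r\}$.
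Fix a spanning tree of it.
For each edge $ij$ of this tree, join a vertex of $G_i$ that extends $c_j^i$ to a vertex of $G_j$ that extends $c_i^j$.

No confined instance cuts this edge.
At $z\in Z_i$, both endpoints have label $v_j(z)$: the first by (C2), and the second because it lies in $G_j$.
The case $z\in Z_j$ is symmetric.
At $z\in Z_l$ with $l\notin\{i,j\}$, the endpoints have labels $v_i(z)$ and $v_j(z)$, which are equal.

\underline{Attaching the loose members.}
Let $p$ be loose, and choose $i$ minimizing $|B(p,i)|$.
By~\eqref{eq:nested}, $B(p,i)$ is empty.
Take a vertex $g$ of $G_i$ that extends $p^i$.
Attach to it a leaf that equals $p$ where $p$ is defined and equals $g$ elsewhere.
No $z\in Z_i$ cuts the new edge, since $p^i(z)=p(z)$.
No $z\in Z_j$ with $j\neq i$ cuts it, since $g(z)=v_i(z)$ and $p(z)\in\{*,v_i(z)\}$.
We now have a skeleton for $V$, with $w(x)-1$ new edges in all, and the bound holds for the confined instances.

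\underline{The remaining instances.}
Let $z$ be active and not confined, and write $\ell=\ell(z)$ and $w=w(z)$.
The choice of $x$ gives $w(x)\leq w$, so there are fewer than $w$ new edges.
We distinguish two kinds of blocks.
\begin{enumerate}
\item $L_i(z)\neq L(z)$.
The family $W_i$ has fewer than $w$ members outside $V_i$, so $z$ cuts at most $F(\ell-1,2w)$ edges of $G_i$.
It cuts none unless $|L_i(z)|\geq2$, and by~\eqref{eq:disjoint} this holds for at most $\binom\ell2$ blocks.
\item $L_i(z)=L(z)$.
By~\eqref{eq:disjoint}, there is at most one such block, and $|L_j(z)|\leq1$ for all $j\neq i$.
No value at $z$ is erased in forming $W_i$.
By (C2), $c_j$ is undefined at $z$ only if at least two members of $V_j$ are.
As $z$ is not confined, some block $V_j$ with $j\neq i$ has a member undefined at $z$.
So strictly fewer members are undefined at $z$ in $W_i$ than in $V$, and $z$ cuts at most $F(\ell,w-1)$ edges of $G_i$.
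\end{enumerate}
By~\eqref{eq:F}, $z$ cuts at most $F(\ell,w)$ edges in total.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Apply Lemma~\ref{lem:skeleton} to $\H$.
Each instance cuts at most $F(k,k)\leq2^{2k^2}$ edges of the skeleton.
Walk around a spanning tree of the skeleton, using each edge twice, and list the members of $\H$ in the order in which they are first met.
An instance changes label along this list at most as often as it does along the walk.
\end{proof}

\subsection{The Compression Scheme}
\label{sec:scheme}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\X$ be finite.
The encoder and the decoder fix in advance all the trees used below.
Whenever the root in Lemma~\ref{lem:boundary} is consistent with the sample $S$, one bit says so and the scheme stops.

By Proposition~\ref{prop:path} and Lemma~\ref{lem:boundary}, one example of $S$ identifies a subclass of size at most $2^{2k^2+1}$ that realizes $S$.
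If this subclass is a singleton, we are done.
Otherwise we apply Lemma~\ref{lem:welzl} to it, with $d=1$ and $\lambda\leq2k^2+2\leq k^4$.
By Lemma~\ref{lem:boundary}, a second example identifies a subclass of size at most $k^{16}+24k^{10}\leq k^{17}$ that realizes $S$.
Theorem~\ref{thm:finite} now compresses $S$, and the total size is at most some $t=O(\sqrt{\log k})$ that depends only on $k$.

For arbitrary $\X$, we use compactness, as in \citet{bl98}.
A decoder assigns a label to each pair made of a code and an instance, so the decoders form a compact product space.
Consider a realizable sample $S$, and the condition that some code of size at most $t$ built from $S$ is decoded consistently with $S$.
This condition involves finitely many coordinates, so it defines a closed set.
Finitely many samples lie in a finite subdomain, so by the finite case these sets have the finite intersection property.
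Hence one decoder works for all realizable samples.
\end{proof}

\begin{remark}
The decoder has to be allowed to leave the class.
Let $\X=\{1,\dots,n\}\times\{0,1\}$ and $k=2^n+1$.
For $u\in\{0,1\}^n$, let $h_u(i,b)$ be a common label $\circ$ if $u_i=b$, and the label $u$ otherwise.
Only $\circ$ is used by more than one hypothesis, so the Natarajan dimension is one.
The sample $\{((i,u_i),\circ)\}_{i\leq n}$ is consistent only with $h_u$, and these $2^n$ samples have at most $(2n+3)^t$ codes of size at most $t$ between them.
A decoder with outputs in the class thus needs size $\Omega(\log k/\log\log k)$.
\end{remark}

\section{A General Bound for Arbitrary Natarajan Dimension}
\label{sec:general}

In this section, we replace Proposition~\ref{prop:path} by repeated use of Lemma~\ref{lem:welzl}.
This works for every $d$, at the price of a doubly logarithmic dependence on the domain.

\begin{theorem}
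\label{thm:general}
Let $|\X|\leq M$, where $M\geq4$, and let $\Ndim(\H)\leq d$.
Then $\H$ has a compression scheme of size $O(d\sqrt{\log k}+d\log\log M)$.
\end{theorem}

\begin{proof}
We maintain a subclass $V$ that is known to the decoder and realizes the sample, starting with $V=\H$.
Let $\rho=(\log|V|)/d$.
Initially $\rho\leq\log(2Mk^2)$, by Fact~\ref{fact:sauer}.

Suppose that $\rho\geq64\log k$.
Then $\lambda=1+\rho$ satisfies $\log\lambda\leq\rho/8$, and
\begin{align*}
\log\bigl(2k^{12d}\lambda\bigr)&\leq13d\log k+\rho/8\leq d\rho/2,\\
\log\bigl(48k^2\lambda^2|V|^{1-1/d}\bigr)&\leq8\log k+\rho/4+(d-1)\rho\leq(d-1/2)\rho .
\end{align*}
So the bound in Lemma~\ref{lem:welzl} is at most $2^{(d-1/2)\rho}$.
By Lemma~\ref{lem:boundary}, one bit and one example either end the scheme or multiply $\rho$ by at most $1-1/(2d)$.
Since $\log(2Mk^2)/(64\log k)\leq\log M$, after $O(d\log\log M)$ steps we have $|V|\leq k^{64d}$.
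Theorem~\ref{thm:finite} completes the code with size $O(d\sqrt{\log k})$.
\end{proof}

The scheme does not need access to the class itself.
The local information that characterizes computable learnability in the work of \citet{glu25} is enough.

\begin{corollary}
\label{cor:computable}
Let $\H\subseteq\Y^\N$ have a computable $d$-witness.
Then there are a computable encoder and a computable decoder that compress every realizable sample with instances smaller than $M$, where $M\geq4$, to size $O(d\sqrt{\log k}+d\log\log M)$.
Neither of them is given $M$.
\end{corollary}

\begin{proof}
The encoder first retains an example with the largest instance $n$ of the sample.
Both sides then compute the class $V_n$ of all labelings of $\{0,\dots,n\}$ that avoid every pattern returned by the witness on these instances.
This class contains the restriction of $\H$, and the same witness shows that $\Ndim(V_n)\leq d$.
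They run the scheme of Theorem~\ref{thm:general} for $V_n$, and the decoder gives a fixed label to all larger instances.
The trees, the map $\chi$, the one-inclusion predictor and the examples of each boosting round can all be found by finite search, and all weights are rational.
\end{proof}

\section{Conclusion}

We determined the worst-case compression size of classes of Natarajan dimension one as a function of the number of labels: the lower bound of order $\sqrt{\log k}$ is matched on every domain.
The proof combines a square-root bound for finite classes with a structure theorem that bounds label changes independently of the size of the class.
For larger Natarajan dimension, we obtained the same dependence on $k$ on domains of size up to $2^{2^{\sqrt{\log k}}}$.
Whether it holds on all domains remains open, already for $d=2$.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{ahhm21}
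N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Assouad(1983)]{assouad83}
P.~Assouad.
Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3), 1983.

\bibitem[Attias et~al.(2025)]{ahr25}
I.~Attias, S.~Hanneke, and A.~Ramaswami.
Sample compression scheme reductions. In \emph{ALT}, 2025.

\bibitem[Ben-David(2015)]{bd15}
S.~Ben-David.
2 notes on classes with Vapnik--Chervonenkis dimension 1. arXiv:1507.05307, 2015.

\bibitem[Ben-David and Litman(1998)]{bl98}
S.~Ben-David and A.~Litman.
Combinatorial variability of Vapnik--Chervonenkis classes with applications to sample compression schemes. \emph{Discrete Applied Mathematics}, 86(1), 1998.

\bibitem[Ben-David et~al.(1995)]{bchl95}
S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long.
Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. \emph{Journal of Computer and System Sciences}, 50(1), 1995.

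\bibitem[Bestvina et~al.(2015)]{bbf15}
M.~Bestvina, K.~Bromberg, and K.~Fujiwara.
Constructing group actions on quasi-trees and applications to mapping class groups. \emph{Publications math\'ematiques de l'IH\'ES}, 122, 2015.

\bibitem[Cai et~al.(2026)]{cai26}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K. Warmuth.
Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

\bibitem[Chazelle and Welzl(1989)]{cw89}
B.~Chazelle and E.~Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Daniely et~al.(2015)]{dsbs15}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[David et~al.(2016)]{dmy16}
O.~David, S.~Moran, and A.~Yehudayoff.
Supervised learning through the lens of compression. In \emph{NeurIPS}, 2016.

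\bibitem[Delle~Rose et~al.(2023)]{dkrs23}
V.~Delle~Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer.
Find a witness or shatter: the landscape of computable PAC learning. In \emph{COLT}, 2023.

\bibitem[Floyd and Warmuth(1995)]{fw95}
S.~Floyd and M.~K. Warmuth.
Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21(3), 1995.

\bibitem[Freund and Schapire(1997)]{fs97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[Gourdeau et~al.(2025)]{glu25}
P.~Gourdeau, T.~Lechner, and R.~Urner.
On the computability of multiclass PAC learning. arXiv preprint, 2025.

\bibitem[Haussler and Long(1995)]{hl95}
D.~Haussler and P.~M. Long.
A generalization of Sauer's lemma. \emph{Journal of Combinatorial Theory, Series A}, 71(2), 1995.

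\bibitem[Haussler et~al.(1994)]{hlw94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.

\bibitem[Littlestone and Warmuth(1986)]{lw86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability. Manuscript, 1986.

\bibitem[Moran and Yehudayoff(2016)]{my16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Moran et~al.(2015)]{mswy15}
S.~Moran, A.~Shpilka, A.~Wigderson, and A.~Yehudayoff.
Compressing and teaching for low VC-dimension. In \emph{FOCS}, 2015.

\bibitem[Natarajan(1989)]{nat89}
B.~K. Natarajan.
On learning sets and functions. \emph{Machine Learning}, 4, 1989.

\bibitem[Pabbaraju(2024)]{pab24}
C.~Pabbaraju.
Multiclass learnability does not imply sample compression. In \emph{ALT}, 2024.

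\bibitem[Pabbaraju(2026a)]{pab26a}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem[Pabbaraju(2026b)]{pab26b}
C.~Pabbaraju.
Optimal unambiguous DNFs and Alon--Saks--Seymour. arXiv:2608.02533, 2026.

\bibitem[Welzl(1988)]{welzl88}
E.~Welzl.
Partition trees for triangle counting and other range searching problems. In \emph{Symposium on Computational Geometry}, 1988.

\end{thebibliography}

\end{document}
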